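\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bD}{\mathbf D}
\newcommand{\bA}{\mathbf A}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bs}{\mathbf s}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\bom}{\boldsymbol\omega}
\newcommand{\one}{\mathbf 1}
\newcommand{\Inf}{\operatorname{Inf}}

\begin{document}

\title{\bfseries Polynomial-Time Sensitivity Sets for False Discovery Proportions in Matched Pairs, with a Limit That Is Sharp under the Unique Games Conjecture}
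\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A closed sensitivity analysis bounds the false discovery proportion of every subset of outcomes while allowing for hidden bias, but it relies on integer programming. We ask how much of its conclusion can be guaranteed in polynomial time, for matched pairs under Rosenbaum's model. Let $\kappa=(\Gamma-1)/(\Gamma+1)$, and suppose that bias of strength $\Gamma'\ge\Gamma$ can erase or reverse at most a fraction $q$ of the associations in a subset. We give a semidefinite program whose sensitivity sets are simultaneously valid in finite samples, and whose bound at $\Gamma$ is at most $\{(\kappa/\kappa')^{1/2}+(32q)^{1/4}\}^4$ on every such data set. As $q\to0$ this tends to $(\kappa/\kappa')^2$. If the Unique Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$, no polynomial-time upper bound on the closed sensitivity analysis has a smaller worst-case limit. From $\mathrm P\ne\mathrm{NP}$ alone we obtain this within a factor of two. With $\mathrm{NP}\not\subseteq\mathrm{BPP}$ in place of $\mathrm P\ne\mathrm{NP}$, the lower bounds extend to every polynomial-time procedure that is valid for average effects. Under these conjectures, the finding that half of the outcomes are affected can be certified efficiently on all sufficiently robust data when $\Gamma<3+2\sqrt2$, and cannot when $\Gamma>3+2\sqrt2$.
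\end{abstract}

\section{Introduction}

An association found in an observational study may reflect an unobserved covariate and not an effect of the treatment. A sensitivity analysis reports how strong that covariate would have to be \citep{ros87,ros02}. When several outcomes are measured, a single pattern of hidden bias must account for all of them, and this can make a joint finding much more robust than its parts \citep{fs16,cof20,zheng24}. Recent work on such joint analyses has considered sample splitting \citep{bek26} and heterogeneous confounding \citep{fhz26}.

\citet{lf25} combined this observation with the closed testing bounds of \citet{gs11}. Their \emph{closed sensitivity analysis} bounds the false discovery proportion (FDP) simultaneously for all subsets of outcomes. It can show that most outcomes in a subset are affected even when none can be singled out. For Rosenbaum's model they compute it through a sequence of integer programs, and they show that screening asymptotically removes the need for these programs when the subset is a singleton. The collective findings that motivate the method come with no such guarantee. It has remained open whether they can be obtained at a cost polynomial in the number of outcomes, either by approximating the integer programs or by using some other valid procedure.

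In this work we give a worst-case answer for matched pairs. Write $\kappa=(\Gamma-1)/(\Gamma+1)$ for the strength of bias on the scale of \citet{zhao19}. Suppose that bias of strength $\Gamma'$ can erase or reverse only a fraction $q$ of the observed associations, and that a statement is wanted at $\Gamma\le\Gamma'$. Exhaustive search bounds the FDP by $q$. We show that one semidefinite program bounds it by
\[
(\kappa/\kappa')^2+O(q^{1/4}),
\]
whatever the number of outcomes, their dependence and the sizes of the effects (Theorem~\ref{thm:upper}). The leading term does not vanish with $q$. If the Unique Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$, no polynomial-time upper bound on the closed sensitivity analysis can improve it. Assuming only $\mathrm P\ne\mathrm{NP}$, it cannot be improved by more than a factor of two, and no nontrivial guarantee exists at $\Gamma=\Gamma'$ (Theorem~\ref{thm:lower}). For hypotheses about average effects, and with $\mathrm{NP}\not\subseteq\mathrm{BPP}$ in place of $\mathrm P\ne\mathrm{NP}$, the same limits apply to every valid polynomial-time procedure (Theorem~\ref{thm:stat}).

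The square arises because a bias that moves every outcome a fraction $\lambda$ of the way to zero has the same mean square as one that moves a fraction $\lambda^2$ of the outcomes all the way. The first is harmless, and the second creates false discoveries. Our results say that, in the worst case, efficient computation recovers this mean square and nothing finer. Semidefinite relaxations over a box usually lose a further constant, as in Grothendieck's inequality \citep{an06}. We avoid that loss by combining a communication protocol of \citet{rt09} with a change of density in the style of \citet{mau74}. The lower bound follows the reduction of \citet{kkmo07} and uses the invariance principle of \citet{moo10}. It applies them to a signed kernel, as \citet{rs09} did for Grothendieck's problem.

The optimization at issue is a maximum feasible subsystem problem, whose general hardness is well known \citep{ak95,gr09}. \citet{dkm19} study a related problem with a Euclidean margin, giving algorithms whose cost grows exponentially as the margin shrinks. Computational barriers in statistics have been studied for sparse principal components \citep{br13} and robust estimation \citep{hl19}. To our knowledge, the limit obtained here is new both in sensitivity analysis and as a statement about linear inequalities over a box.

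\subsection{Motivating example: many small effects}\label{sec:example}

Consider a very large paired study of $1{,}000$ outcomes, each with normal differences of mean $0.1$ and variance one. With the mean as test statistic, any one association is explained by $\Gamma=1.29$. If the outcomes are uncorrelated, Proposition~\ref{prop:simple} below nevertheless certifies about $975$ effects at $\Gamma=2$. The same bound weakens as correlations grow, and it can be vacuous on data for which exhaustive search is decisive. We seek a guarantee that holds whenever exhaustive search would have succeeded by a sufficient margin.

Section~\ref{sec:setting} reviews the closed sensitivity analysis for pairs. Section~\ref{sec:sdp} presents the semidefinite program and its guarantee, and Section~\ref{sec:limits} gives the lower bounds. Proofs are in the Supplementary Material.

\section{Sensitivity analysis with multiple outcomes}\label{sec:setting}

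\subsection{Matched pairs and multiple hypotheses}

There are $B$ pairs and $K$ outcomes, and one unit in each pair is treated. Given the potential outcomes and covariates, assignments are independent across pairs. Rosenbaum's model at level $\Gamma$ requires each unit's probability of treatment to lie between $1/(1+\Gamma)$ and $\Gamma/(1+\Gamma)$. Let $\varrho_b$ be this probability for the unit that was treated in pair $b$, and put $\theta_b=2\varrho_b-1$. A hidden bias configuration is then a point $\bth\in[-\kappa,\kappa]^B$.

Let $H_k$ be Fisher's sharp null for outcome $k$. For $\cR\subseteq[K]=\{1,\dots,K\}$, let $V(\cR)$ count the true nulls in $\cR$, so that the FDP is $V(\cR)/|\cR|$. Each unit has a score for outcome $k$ that is fixed under $H_k$, such as the outcome itself or an M-score. Write $D_{bk}$ for the treated-minus-control difference in scores, and $\bD_k$ for the $k$th column of the matrix $\bD$. We change the signs of columns as needed so that $\sum_bD_{bk}\ge0$. The level $\alpha\in(0,1)$ is fixed throughout.

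\subsection{The closed sensitivity analysis and its directional form}

In this notation, the bound $v^*_\Gamma(\cR)$ of \citet{lf25} is the largest value of $|\cJ\cap\cR|$ over sets $\cJ\subseteq[K]$ and configurations $\bth\in[-\kappa,\kappa]^B$ such that
\begin{equation}\label{eq:lf}
\Big\{\sum_b(1-\theta_b)D_{bk}\Big\}^2<\chi^2_{1,1-\alpha/|\cJ|}\sum_b(1-\theta_b^2)D_{bk}^2\qquad\text{for all }k\in\cJ .
\end{equation}
We also use a directional form, which counts an outcome as explained if the bias erases its association or reverses it:
\begin{equation}\label{eq:vbar}
\bar v_\Gamma(\cR)=\max_{\bth\in[-\kappa,\kappa]^B}\#\Big\{k\in\cR:\sum_b(1-\theta_b)D_{bk}\le c_k\Big\},\qquad
c_k^2=2\log\frac{2K}{\alpha}\sum_bD_{bk}^2 .
\end{equation}
The margin $c_k\ge0$ allows for sampling error.

Section~\ref{sec:stat} uses a second setting, which we call the \emph{average-effect setting}. There the pairs are independent and identically distributed, the scores are the outcomes themselves, and $|D_{bk}|\le1$. The hypothesis $H_k$ states that the population average effect on outcome $k$ is zero, and we take $c_k^2=8B\log(2K/\alpha)$.

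\begin{proposition}[Simultaneous validity]\label{prop:valid}
In either setting $v^*_\Gamma(\cR)\le\bar v_\Gamma(\cR)$. If Rosenbaum's model holds at $\Gamma_0$, then
\[
\P\{V(\cR)\le\bar v_\Gamma(\cR)\text{ for all }\cR\subseteq[K]\text{ and all }\Gamma\ge\Gamma_0\}\ge1-\alpha .
\]
\end{proposition}

\section{Sensitivity sets in polynomial time}\label{sec:sdp}

\subsection{A semidefinite program}

Put $t_k=\sum_bD_{bk}-c_k$, so that $\bth$ explains outcome $k$ when $\bD_k^\top\bth\ge t_k$. We replace $\theta_b/\kappa$ by a vector $\bg_b$, and the indicator that outcome $k$ is explained by a vector $\bh_k$. Define
\begin{equation}\label{eq:sdp}
\begin{aligned}
\hat v_\Gamma(\cR)=\max\ &\sum_{k\in\cR}\|\bh_k\|^2\\
\text{s.t. }\ &\|\bg_b\|\le1,\qquad\|\bh_k\|\le1,\qquad|\langle\bg_b,\bh_k\rangle|\le\|\bh_k\|^2,\\
&\kappa\sum_bD_{bk}\langle\bg_b,\bh_k\rangle\ge t_k\|\bh_k\|^2,\qquad b\in[B],\ k\in\cR .
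\end{aligned}
\end{equation}
This is a semidefinite program in a Gram matrix of order $B+|\cR|$. It can be solved in polynomial time to the accuracy we need; see Section~\ref{app:precision}. Every $\bth$ gives a one-dimensional feasible point, so $\hat v_\Gamma(\cR)\ge\bar v_\Gamma(\cR)$. The sets $\{0,1/|\cR|,\dots,\lfloor\hat v_\Gamma(\cR)\rfloor/|\cR|\}$ are therefore simultaneous sensitivity sets for the FDP in finite samples.

The program does at least as well as treating the outcomes separately with the same margins, and it can do much better.

\begin{proposition}\label{prop:simple}
We have $\hat v_\Gamma(\cR)\le\sum_{k\in\cR}\bar v_\Gamma(\{k\})$. Further, let $\bar D_k$ be the mean of column $k$, and let $\Lambda$ be the largest eigenvalue of the sample covariance matrix, with divisor $B$, of the columns in $\cR$. If $(1-\kappa)\bar D_k-c_k/B\ge a>0$ for all $k\in\cR$, then $\hat v_\Gamma(\cR)\le\kappa^2\Lambda/a^2$.
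\end{proposition}

In the example of Section~\ref{sec:example}, the last bound tends to $25$ at $\Gamma=2$ as $B\to\infty$.

\subsection{A guarantee for every data set}

For nonempty $\cR$, write $\bar q_\Gamma(\cR)=\bar v_\Gamma(\cR)/|\cR|$ and $\hat q_\Gamma(\cR)=\hat v_\Gamma(\cR)/|\cR|$. For $1<\Gamma\le\Gamma'$, write
\[
\kappa'=\frac{\Gamma'-1}{\Gamma'+1},\qquad\lambda=\frac{\kappa}{\kappa'}\in(0,1].
\]

\begin{theorem}[Approximation guarantee]\label{thm:upper}
For every matrix $\bD$, all margins $c_k$, every nonempty $\cR$ and all $1<\Gamma\le\Gamma'$,
\begin{equation}\label{eq:main}
\bar q_\Gamma(\cR)\le\hat q_\Gamma(\cR)\le\Big[\lambda^{1/2}+\{32\,\bar q_{\Gamma'}(\cR)\}^{1/4}\Big]^4 .
\end{equation}
Moreover, for each $\epsilon>0$ there is a $\lambda_0>0$, depending only on $\epsilon$, such that $\hat q_\Gamma(\cR)\le2\bar q_{\Gamma'}(\cR)+\epsilon$ whenever $\lambda\le\lambda_0$.
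\end{theorem}

Neither $B$ nor $K$ appears in the bound, and nothing is assumed about the robustness of any single outcome. We describe its consequences for the two applications considered by \citet{lf25}.

\paragraph{Application 1: the robustness of a given subset.}
Suppose that $\bar q_{\Gamma'}(\cR)\le q$, and that an FDP of $p>32q$ can be tolerated. By \eqref{eq:main}, the program certifies this whenever
\[
\kappa\le\{p^{1/4}-(32q)^{1/4}\}^2\,\kappa' .
\]
For small $q$ it therefore retains a fraction close to $\sqrt p$ of the generalized sensitivity value of the directional analysis, measured on the $\kappa$ scale.

\paragraph{Application 2: finding a robust subset.}
Comparing all $\binom Km$ subsets of size $m$ is also unnecessary. For $\bom\in[0,1]^K$, let $\hat v_\Gamma(\bom)$ be the value of \eqref{eq:sdp} with $\cR=[K]$ and objective $\sum_k\omega_k\|\bh_k\|^2$. This function is convex in $\bom$. Let $\hat\bom$ minimize it subject to $\sum_k\omega_k=m$, and call the minimum $\hat v$. Draw a set $\hat\cR$ of size $m$ whose inclusion indicators have means $\hat\omega_k$ and nonpositive pairwise covariances. The scheme of \citet{sri01} does this in linear time.

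\begin{proposition}\label{prop:search}
We have $\hat v\le\min_{|\cR|=m}\hat v_\Gamma(\cR)$. If Rosenbaum's model holds at $\Gamma$, then $V(\hat\cR)\le\hat v+(\hat v/\alpha)^{1/2}$ with probability at least $1-2\alpha$.
\end{proposition}

At confidence level $1-2\alpha$, the selected set thus inherits the guarantee \eqref{eq:main} of the best subset of its size, up to an additive $(\alpha m)^{-1/2}$.

\section{Limits of polynomial-time sensitivity analysis}\label{sec:limits}

\subsection{Computational assumptions}

A \emph{$d$-to-1 game} consists of a bipartite multigraph with sides $\mathcal U$ and $\mathcal W$, together with a $d$-to-1 map $\pi_e:[dL]\to[L]$ for each edge $e=(u,w)$. A labeling assigns $\ell(u)\in[dL]$ and $\ell(w)\in[L]$ to the vertices, and it satisfies $e$ if $\pi_e(\ell(u))=\ell(w)$. The \emph{value} of the game is the largest fraction of edges satisfied by a labeling. Consider the following statement.
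\begin{quote}
$(\mathrm G_d)$\quad For each $\eta>0$ there is an $L$ such that it is NP-hard to distinguish $d$-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.
\end{quote}
Statement $(\mathrm G_1)$ is the Unique Games Conjecture of \citet{khot02}. Statement $(\mathrm G_2)$ is a theorem \citep{dkkms18,kms23}. \citet{bk19} used that theorem to obtain unconditional versions of several consequences of the conjecture, at some loss, and we do the same. Define
\[
p_1(\lambda)=\lambda^2,\qquad p_2(\lambda)=\frac{\lambda^2}{2-\lambda^2}.
\]
In this section $\Gamma$ and $\Gamma'$ are fixed rational numbers with $1<\Gamma\le\Gamma'$, and the scores are the outcomes themselves.

\subsection{Shortcuts for the closed sensitivity analysis}

\begin{theorem}[Hardness]\label{thm:lower}
Let $d\in\{1,2\}$ and assume $(\mathrm G_d)$. For any $0<q<p<p_d(\lambda)$, it is NP-hard to distinguish paired data sets with $v^*_\Gamma([K])\ge pK$ from those with $\bar v_{\Gamma'}([K])\le qK$.
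\end{theorem}

Since $v^*\le\bar v$, the theorem also holds with either bound used in both cases. Taking $d=2$ and $\Gamma'=\Gamma$ shows, with no conjecture, that it is NP-hard to tell whether the FDP bound of \citet{lf25} is at least $0.99$ or at most $0.01$. This is so for every rational $\Gamma>1$.

Call a polynomial-time algorithm a \emph{shortcut} if its output is at least $v^*_\Gamma([K])$ on every paired data set. Let $p^\star(\Gamma,\Gamma')$ be the infimum of those $p$ for which there are a shortcut and a $q>0$ such that the output is at most $pK$ whenever $\bar v_{\Gamma'}([K])\le qK$. This is the best FDP bound that can be promised at $\Gamma$ for findings that are highly robust at $\Gamma'$.

\begin{corollary}\label{cor:limit}
If $\mathrm P\ne\mathrm{NP}$, then $\lambda^2/(2-\lambda^2)\le p^\star(\Gamma,\Gamma')\le\lambda^2$. If the Unique Games Conjecture also holds, then
\[
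p^\star(\Gamma,\Gamma')=\Big(\frac{\Gamma-1}{\Gamma+1}\Big)^2\Big/\Big(\frac{\Gamma'-1}{\Gamma'+1}\Big)^2 .
\]
\end{corollary}

As $\Gamma'\to\infty$ the right side decreases to $\kappa^2$, which is positive. Under both assumptions, each tolerated FDP $p$ therefore has a critical level of hidden bias,
\[
\Gamma_c(p)=\frac{1+\sqrt p}{1-\sqrt p}.
\]
If $\Gamma<\Gamma_c(p)$, there are $\Gamma'$ and $q>0$ such that \eqref{eq:sdp} certifies an FDP of at most $p$ on all data with $\bar q_{\Gamma'}([K])\le q$. If $\Gamma>\Gamma_c(p)$, no shortcut does so for any $\Gamma'$ and any $q>0$. Table~\ref{tab:critical} shows that these levels lie in the range commonly examined in sensitivity analyses.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Tolerated FDP $p$ & 0.05 & 0.10 & 0.25 & 0.50\\
\midrule
Critical level $\Gamma_c(p)$ & 1.58 & 1.92 & 3.00 & 5.83\\
Level above which $\mathrm P\ne\mathrm{NP}$ alone rules out a guarantee & 1.89 & 2.49 & 4.44 & 9.90\\
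\bottomrule
\end{tabular}
\caption{Critical levels of hidden bias. The two rows solve $p_1(\kappa)=p$ and $p_2(\kappa)=p$.}
\label{tab:critical}
\end{table}

\begin{remark}
The directional benchmark in Theorem~\ref{thm:upper} is needed. Ignore sampling error, and count only outcomes with $\sum_b(1-\theta_b)D_{bk}=0$. \citet{gr09} show, for each $\epsilon>0$, that it is NP-hard to tell whether at least $1-\epsilon$ or at most $\epsilon$ of a system of integer equations $\sum_ia_{ki}z_i=y_k$ can be solved over the reals. Take one pair with differences $(y_k)_k$ and, for each $i$, two pairs with differences $\pm M(a_{ki})_k$. For a large $M$ of polynomial bit length, the count at both $\Gamma$ and $\Gamma'$ is the largest number of jointly solvable equations. No analogue of \eqref{eq:main} can therefore hold for this count unless $\mathrm P=\mathrm{NP}$.
\end{remark}

\subsection{Arbitrary valid procedures}\label{sec:stat}

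One might hope to escape Theorem~\ref{thm:lower} by choosing other test statistics, abandoning closed testing, or reporting a well-chosen subset. For average effects none of these changes the worst case. In the average-effect setting, consider a possibly randomized procedure that maps $\bD$ to a subset $\hat\cR$ and a number $\hat p$. Call it \emph{valid at $\Gamma$} if
\[
\P\{V(\hat\cR)\le\hat p\,|\hat\cR|\}\ge1-\alpha
\]
in every study that satisfies Rosenbaum's model at $\Gamma$. This is weaker than simultaneous validity.

\begin{theorem}[Limit for all valid procedures]\label{thm:stat}
Let $d\in\{1,2\}$, and assume $(\mathrm G_d)$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $0<p<p_d(\lambda)$ and $q,\epsilon>0$, and let $B\ge K^4$ be a polynomial in $K$. Consider any polynomial-time procedure that is valid at $\Gamma$ in the average-effect setting. There is a sequence of randomized paired experiments, with $K\to\infty$ and all $K$ average effects positive, along which
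\[
\P\{\bar q_{\Gamma'}([K])\le q\}\to1\qquad\text{and}\qquad\P\{|\hat\cR|\ge\epsilon K\text{ and }\hat p\le p\}\le\alpha+\epsilon .
\]
\end{theorem}

In these experiments exhaustive search certifies an FDP of $q$ for the full list at the larger level $\Gamma'$. The efficient procedure certifies an FDP of $p$ at $\Gamma$, for any sizeable list of its choosing, hardly more often than its error rate permits.

\section{Discussion}

For matched pairs, the collective robustness found by a closed sensitivity analysis can be partly recovered in polynomial time on every data set. The part that is lost is described by the ratio $(\kappa/\kappa')^2$, and under the stated complexity assumptions this loss is unavoidable.

The lower bounds concern the worst case. They do not conflict with the good performance of integer programming reported by \citet{lf25}, and Proposition~\ref{prop:simple} shows that \eqref{eq:sdp} can go well below the limit on weakly correlated outcomes. We have not compared running times numerically. The remainder in \eqref{eq:main} has not been optimized, and it is small only for very small $q$. For sharp nulls our lower bound covers shortcuts only, since a test that uses more than the weighted means can reject a sharp null when the average effect is zero.

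Three questions remain. The first is the best guarantee at a fixed $q>0$. The second is the limit for matched sets with several controls, where the configurations no longer form a box. The third is whether $p_2$ can be raised to $p_1$ without the Unique Games Conjecture.

\newpage
\begin{center}\textbf{\Large Supplementary Material}\end{center}
\appendix

\section{Proofs of results in Section~\ref{sec:setting}}

\subsection{Proof of Proposition~\ref{prop:valid}}

\begin{proof}
We have $\chi^2_{1,1-\alpha/|\cJ|}\le2\log(2K/\alpha)$, so \eqref{eq:lf} implies $\sum_b(1-\theta_b)D_{bk}\le c_k$ for either choice of margins. Hence $v^*_\Gamma\le\bar v_\Gamma$.

Let $\kappa_0=(\Gamma_0-1)/(\Gamma_0+1)$. It suffices to find a random $\bth\in[-\kappa_0,\kappa_0]^B$ such that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:event}
\Big|\sum_b(1-\theta_b)D_{bk}\Big|\le c_k\quad\text{for every true }H_k .
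\end{equation}
This event does not depend on the signs of the columns, so we use the original signs.

For sharp nulls, let $S_b=\pm1$ indicate which unit of pair $b$ is treated, and take $\theta_b=2\varrho_b-1=S_b\E S_b$. Under $H_k$ we have $D_{bk}=S_bd_{bk}$ with $d_{bk}$ fixed, and the sum in \eqref{eq:event} equals $\sum_b(S_b-\E S_b)d_{bk}$. By Hoeffding's inequality, it exceeds $c_k$ in absolute value with probability at most $\alpha/K$.

For average effects, define $\bth$ instead by $1-\theta_b=(1-\kappa_0^2)/(2\varrho_b)$, which lies in $[1-\kappa_0,1+\kappa_0]$. The expectation of $D_{bk}/(2\varrho_b)$ is the average effect. Under $H_k$ the summands are therefore independent, centered and bounded by $2$, and Hoeffding's inequality again gives $\alpha/K$. A union bound proves \eqref{eq:event} in both settings.
\end{proof}

\section{Proofs of results in Section~\ref{sec:sdp}}

\subsection{Proof of Proposition~\ref{prop:simple}}

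\begin{proof}
The constraints give $t_k\|\bh_k\|^2\le\kappa\|\bD_k\|_1\|\bh_k\|^2$. Thus $\bh_k=0$ unless $\kappa\|\bD_k\|_1\ge t_k$, which is the condition for $\bar v_\Gamma(\{k\})=1$. This proves the first claim.

Put $\tilde D_{bk}=D_{bk}-\bar D_k$. Since $\bar D_k\ge0$,
\[
t_k\|\bh_k\|^2\le\kappa B\bar D_k\|\bh_k\|^2+\kappa\|\bh_k\|\,\Big\|\sum_b\tilde D_{bk}\bg_b\Big\|,
\]
so $Ba\|\bh_k\|\le\kappa\|\sum_b\tilde D_{bk}\bg_b\|$. Square and sum over $k\in\cR$, using $\sum_k\|\sum_b\tilde D_{bk}\bg_b\|^2\le B\Lambda\sum_b\|\bg_b\|^2\le B^2\Lambda$.
\end{proof}

\subsection{A rounding lemma}

The main theorem of \citet{rt09} concerns two parties who hold unit vectors and share random bits. After one of them sends two bits to the other, they can output signs whose expected product is exactly the inner product of the vectors. Recording the receiver's output for each of the four possible messages gives the following form.

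\begin{fact}[\citealp{rt09}]\label{fact:rt}
For any finite families of unit vectors $(\mathbf z_k)$ and $(\mathbf w_b)_{b\in[B]}$ in a Euclidean space, there are jointly distributed random $\bs^{(1)},\dots,\bs^{(4)}\in\{\pm1\}^B$, $j(k)\in[4]$ and $\varepsilon_k\in\{\pm1\}$ such that $\E\{\varepsilon_ks_b^{(j(k))}\}=\langle\mathbf z_k,\mathbf w_b\rangle$ for all $k$ and $b$.
\end{fact}

\begin{lemma}\label{lem:round}
Let $\|\bg_b\|\le1$ for all $b$, let $\cI\subseteq[K]$, and put $\sigma_k=\|\sum_bD_{bk}\bg_b\|$.
\begin{enumerate}
\item[(a)] For each $\delta\in(0,1)$, some $\bs\in\{\pm1\}^B$ satisfies $\bD_k^\top\bs\ge(1-\delta)^{3/2}\sigma_k$ for at least $\delta^3|\cI|/32$ indices $k\in\cI$.
\item[(b)] For each $\epsilon\in(0,1/4)$ there is a $c>0$, depending only on $\epsilon$, such that some $\bs\in[-1,1]^B$ satisfies $\bD_k^\top\bs\ge c\,\sigma_k$ for at least $(1/2-2\epsilon)|\cI|$ indices $k\in\cI$.
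\end{enumerate}
\end{lemma}

\begin{proof}
A zero column satisfies both inequalities for every $\bs$. We may therefore assume that $\cI$ is nonempty and indexes no zero column.

Let $\mathcal C$ be the compact convex set of $B\times B$ correlation matrices. Raising the diagonal of the Gram matrix of the $\bg_b$ to one gives $X_0\in\mathcal C$ with $\bD_k^\top X_0\bD_k\ge\sigma_k^2$. Let $X_1$ maximize $\prod_{k\in\cI}\bD_k^\top X\bD_k$ over $\mathcal C$. The maximum is positive, because the identity matrix belongs to $\mathcal C$. Differentiating the logarithm of the product along the segment from $X_1$ to any $X'\in\mathcal C$ gives
\[
\frac1{|\cI|}\sum_{k\in\cI}\frac{\bD_k^\top X'\bD_k}{\bD_k^\top X_1\bD_k}\le1 .
\]
Put $X=(1-\delta)X_0+\delta X_1$ and $\tilde\sigma_k^2=\bD_k^\top X\bD_k$. Then
\begin{equation}\label{eq:fair}
\tilde\sigma_k\ge(1-\delta)^{1/2}\sigma_k,\qquad\frac1{|\cI|}\sum_{k\in\cI}\frac{\bD_k^\top X'\bD_k}{\tilde\sigma_k^2}\le\frac1\delta\quad\text{for all }X'\in\mathcal C .
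\end{equation}

(a) Let $\mathbf w_b$ be unit vectors with Gram matrix $X$. The vectors $\mathbf z_k=\sum_bD_{bk}\mathbf w_b/\tilde\sigma_k$ also have unit length. By Fact~\ref{fact:rt},
\[
\E\{\varepsilon_k\bD_k^\top\bs^{(j(k))}\}=\Big\langle\mathbf z_k,\sum_bD_{bk}\mathbf w_b\Big\rangle=\tilde\sigma_k .
\]
Draw $k$ uniformly from $\cI$, independently of the rest, and let $Z=\max_{j\le4}|\bD_k^\top\bs^{(j)}|/\tilde\sigma_k$. The last display gives $\E Z\ge1$. Applying \eqref{eq:fair} to each $X'=\bs^{(j)}\bs^{(j)\top}$ gives $\E Z^2\le4/\delta$. By the Cauchy--Schwarz inequality,
\[
1\le\E Z\le1-\delta+\{(4/\delta)\,\P(Z\ge1-\delta)\}^{1/2},
\]
so $\P(Z\ge1-\delta)\ge\delta^3/4$. For some realization of the four vectors, at least $\delta^3|\cI|/4$ indices thus have $Z\ge1-\delta$. One of the eight vectors $\pm\bs^{(j)}$ satisfies $\bD_k^\top\bs\ge(1-\delta)\tilde\sigma_k$ for at least an eighth of these indices. The first part of \eqref{eq:fair} completes the proof.

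(b) Take $\delta=1/2$ and $\mathbf G\sim\mathcal N(0,X)$. Let $\mathbf G'$ be obtained by clipping each coordinate to $[-M,M]$. Choose $M$, depending only on $\epsilon$, so that $\zeta=\E(G_b-G'_b)^2\le\epsilon^3/2$. The matrix $\zeta^{-1}\E(\mathbf G-\mathbf G')(\mathbf G-\mathbf G')^\top$ belongs to $\mathcal C$. For uniform $k$, \eqref{eq:fair} and Markov's inequality give
\[
\P\{|\bD_k^\top(\mathbf G-\mathbf G')|>\epsilon\tilde\sigma_k\}\le2\zeta/\epsilon^2\le\epsilon .
\]
Also $\P(\bD_k^\top\mathbf G\ge2\epsilon\tilde\sigma_k)\ge1/2-\epsilon$. Hence some realization of $\bs=\mathbf G'/M$ has the required property, with $c=\epsilon/(\sqrt2M)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
The first inequality in \eqref{eq:main} was noted after \eqref{eq:sdp}. Take an optimal solution, and put $x_k=\|\bh_k\|^2$ and $p=\hat q_\Gamma(\cR)$. With $\sigma_k$ as in Lemma~\ref{lem:round}, the constraints and the Cauchy--Schwarz inequality give
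\begin{equation}\label{eq:used}
0\le x_k\le1,\qquad t_k\sqrt{x_k}\le\kappa\sigma_k,\qquad\sum_{k\in\cR}x_k=p|\cR| .
\end{equation}

If $p\le\lambda^2$, then \eqref{eq:main} holds. Otherwise set $\delta=1-\lambda^{1/2}p^{-1/4}\in(0,1)$, so that $\kappa=\kappa'(1-\delta)^2\sqrt p$. Let $\cI=\{k\in\cR:x_k\ge(1-\delta)p\}$. From $p|\cR|\le|\cI|+(1-\delta)p|\cR|$ we get $|\cI|\ge\delta p|\cR|$. For $k\in\cI$,
\[
t_k\le\frac{\kappa\sigma_k}{\sqrt{(1-\delta)p}}=\kappa'(1-\delta)^{3/2}\sigma_k .
\]
With $\bs$ from Lemma~\ref{lem:round}(a), the configuration $\bth=\kappa'\bs$ explains at least $\delta^3|\cI|/32$ outcomes in $\cR$. Therefore
\[
32\,\bar q_{\Gamma'}(\cR)\ge\delta^4p=(p^{1/4}-\lambda^{1/2})^4,
\]
which is \eqref{eq:main}.

For the last claim, let $\epsilon<1/4$ and $\cI=\{k\in\cR:x_k\ge\epsilon\}$, so that $|\cI|\ge(p-\epsilon)|\cR|$. Take $c$ from Lemma~\ref{lem:round}(b). If $\lambda\le c\sqrt\epsilon$, then $t_k\le\kappa'c\,\sigma_k$ on $\cI$. Hence $2\bar q_{\Gamma'}(\cR)\ge(1-4\epsilon)(p-\epsilon)\ge p-5\epsilon$. Replacing $\epsilon$ by $\epsilon/5$ finishes the proof.
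\end{proof}

\subsection{Finite precision}\label{app:precision}

Take rational data, and round the margins up to rational numbers. Relax each linear constraint on the Gram matrix in \eqref{eq:sdp} by $\zeta>0$. The relaxed feasible set is bounded and contains a ball around a small multiple of the identity. Its optimum can therefore be approximated from above, to within $\zeta$, in time polynomial in the input length and $\log(1/\zeta)$ \citep{gls88}. The result is at least $\hat v_\Gamma(\cR)$, so validity is preserved.

The proof of Theorem~\ref{thm:upper} uses only \eqref{eq:used}. Given a relaxed solution, divide all vectors by $(1+\zeta)^{1/2}$. If $t_k\le0$, the inequalities in \eqref{eq:used} then hold. If $t_k>0$, we have $t_kx_k\le\kappa\sigma_k\sqrt{x_k}+\zeta$, and they hold after $\sqrt{x_k}$ is reduced by at most $(\zeta/t_k)^{1/2}$. For any $N$, a choice of $\zeta$ with polynomially many bits thus gives the bounds of Theorem~\ref{thm:upper} up to an additive $2^{-N}$.

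\subsection{Proof of Proposition~\ref{prop:search}}

\begin{proof}
If $\bom$ is the indicator of $\cR$, then $\hat v_\Gamma(\bom)=\hat v_\Gamma(\cR)$, because $\bh_k=0$ is always feasible. This gives the first claim. On the event \eqref{eq:event}, the scalars $\bg_b=\theta_b/\kappa$ and $\bh_k=\one\{H_k\text{ is true}\}$ are feasible. Conditionally on the data, $V(\hat\cR)$ then has mean at most $\hat v$. Its variance is at most its mean, since the covariances are nonpositive. Chebyshev's inequality and a union bound give the second claim.
\end{proof}

\section{Proofs of results in Section~\ref{sec:limits}}

The construction rests on a linear operator that enlarges a single coordinate, but nearly preserves the range of any bounded function with no influential coordinate.

\subsection{The operator}

Fix $d\in\{1,2\}$ and a rational $p_0$ with $0<p_0<p_d(\lambda)$. Since $p_d(\lambda)=\lambda^2/\{\lambda^2+d(1-\lambda^2)\}$, this condition is equivalent to $1+(1-p_0)/(dp_0)>\lambda^{-2}$. For $\mu,\nu\in(0,1)$ put
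\[
A_0=\mu+\nu\Big\{\frac{(1-\mu^2)(1-p_0)}{dp_0}\Big\}^{1/2},\qquad\xi=\frac{\nu}{\{dp_0(1-p_0)(1-\mu^2)\}^{1/2}} .
\]
The supremum of $A_0$ over $\mu$ and $\nu$ is $\{1+(1-p_0)/(dp_0)\}^{1/2}$. We can therefore fix $\mu$ and $\nu$, with $\mu$ and $\xi$ rational, such that $\kappa A_0>\kappa'$. Fix also a rational $t$ with $\kappa'<t<\min(1,\kappa A_0)$, and let $\beta=(t-\kappa')/3$.

Let $y\in\{\pm1\}^{[L]\times[d]}$ have independent coordinates of mean $\mu$, and call $y_i=(y_{i1},\dots,y_{id})$ its $i$th block. Let $x\in\{0,1\}^L$ have independent coordinates of mean $p_0$. For a function $F$ of $y$, define
\[
(TF)(x)=\E_y\Big[F(y)\prod_{i=1}^L\Big\{1+\xi(x_i-p_0)\sum_{j=1}^d(y_{ij}-\mu)\Big\}\Big].
\]
Then $T1=1$. For $F(y)=y_{ij}$,
\begin{equation}\label{eq:dictator}
(TF)(x)=\mu+\xi(1-\mu^2)(x_i-p_0),
\end{equation}
which equals $A_0$ if $x_i=1$ and lies in $[A_0-\xi,A_0]$ in any case.

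Expand $F=\sum_S\hat F(S)\prod_{(i,j)\in S}(y_{ij}-\mu)/(1-\mu^2)^{1/2}$ over subsets $S\subseteq[L]\times[d]$. Let $\Inf_i^{\le m}(F)$ be the sum of $\hat F(S)^2$ over those $S$ that meet block $i$ and meet at most $m$ blocks in all. We use the following case of the invariance principle.

\begin{fact}[\citealp{moo10}, Theorem 3.18]\label{fact:moo}
Let $\mathcal X_1,\dots,\mathcal X_L$ be independent copies of a finitely supported random vector with mean zero and identity covariance. Let $\mathcal Y_1,\dots,\mathcal Y_L$ be independent copies of another such vector of the same dimension. Let $Q$ be a polynomial of degree at most $m$ in which each monomial uses at most one variable from each block, to the first power. Suppose that its squared coefficients sum to at most one, and that those involving any given block sum to at most $\tau$. If $\psi$ has a bounded continuous third derivative, then
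\[
|\E\psi\{Q(\mathcal X)\}-\E\psi\{Q(\mathcal Y)\}|\le C\sqrt\tau,
\]
where $C$ depends only on $m$, $\psi$ and the two distributions.
\end{fact}

\begin{lemma}\label{lem:range}
For each $q>0$ there are an integer $m$ and a $\tau>0$, not depending on $L$, with the following property. If $|F|\le1$ and $\Inf_i^{\le m}(F)\le\tau$ for all $i$, then $\P_x\{|TF(x)|>1+\beta\}\le q/2$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis $1,\phi_1,\dots,\phi_{2^d-1}$ for the functions of one block, with
\[
\phi_1(y_i)=\sum_j(y_{ij}-\mu)/\{d(1-\mu^2)\}^{1/2}.
\]
Put $\mathcal X_i=(\phi_1(y_i),\dots,\phi_{2^d-1}(y_i))$. Then $F=Q(\mathcal X)$ for a polynomial $Q$ that is multilinear in the blocks, and its squared coefficients sum to at most one. Those of degree at most $m$ that involve block $i$ sum to $\Inf_i^{\le m}(F)$.

Let $\mathcal Y_i$ have first coordinate $\chi(x_i)=(x_i-p_0)/\{p_0(1-p_0)\}^{1/2}$, and let its remaining coordinates be independent symmetric signs. Let $Q_\nu$ be obtained from $Q$ by multiplying each term of degree $s$ by $\nu^s$. We make two observations.

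First, $Q_\nu(\mathcal X)$ is the conditional expectation of $F$ after each block is resampled independently with probability $1-\nu$. Hence $|Q_\nu(\mathcal X)|\le1$.

Second, the kernel of $T$ equals $\prod_i\{1+\nu\chi(x_i)\phi_1(y_i)\}$. Thus $T$ deletes every term of $Q$ that involves some $\phi_j$ with $j\ge2$, and replaces $\phi_1(y_i)$ by $\nu\chi(x_i)$ in the others. That is, $TF(x)=\E\{Q_\nu(\mathcal Y)\mid x\}$.

Let $\psi$ be a smooth, even, convex and 1-Lipschitz function with bounded third derivative, such that $\psi=0$ on $[-1,1]$ and $\psi(1+\beta)>0$. Dropping the terms of degree greater than $m$ changes $Q_\nu$ by at most $\nu^m$ in $L^2$, under either $\mathcal X$ or $\mathcal Y$. Jensen's inequality and Fact~\ref{fact:moo} give
\[
\E\psi(TF)\le\E\psi\{Q_\nu(\mathcal Y)\}\le\E\psi\{Q_\nu(\mathcal X)\}+2\nu^m+C\sqrt\tau=2\nu^m+C\sqrt\tau .
\]
Choose $m$, and then $\tau$, so that the right side is at most $\psi(1+\beta)q/2$. Markov's inequality completes the proof.
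\end{proof}

\subsection{From a game to a data set}\label{app:data}

Take a $d$-to-1 game with no isolated vertices, and write $p_0=i_0/j_0$ with integers $i_0,j_0$. For each edge $(u,w)$ create $j_0^L$ outcomes, of which $j_0^L\P(x)$ carry the tag $(w,x)$, for each $x\in\{0,1\}^L$. Let $K$ be the total number of outcomes. For a uniformly chosen outcome, $w$ is the endpoint of a uniformly chosen edge, and $x$ is independent of $w$ with the distribution above. Expectations over $w$ refer to this distribution.

For each edge $e$, fix a bijection $\tilde\pi_e:[dL]\to[L]\times[d]$ whose first component is $\pi_e$. Given functions $f_u:\{\pm1\}^{dL}\to\R$ for $u\in\mathcal U$, let $F_w(y)$ be the average of $f_u(y\circ\tilde\pi_e)$ over the edges $e=(u,w)$ at $w$. Regard $f=(f_u)$ as a vector of length $2^{dL}|\mathcal U|$, and define a rational matrix $\bA$ by
\[
(\bA f)_k=(TF_w)(x)\quad\text{when outcome $k$ has tag }(w,x).
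\]
Note that $\bA\one=\one$. Let $\bD^\circ$ be the $n\times K$ matrix formed by stacking
\[
\tfrac{1+t}2\bA^\top,\qquad-\tfrac{1-t}2\bA^\top,\qquad\tfrac\beta2\mathbf I_K,\qquad-\tfrac\beta2\mathbf I_K .
\]
Every column sums to $t>0$. For fixed $L$, the matrix is computable in polynomial time, $n=O(K)$, and the entries are bounded by a constant.

Write $\Delta_k(\bth)=\sum_b(1-\theta_b)D^\circ_{bk}$. Since $0<t<1$, as $\bth$ ranges over $[-\kappa,\kappa]^n$ the vector $\Delta(\bth)$ ranges exactly over
\begin{equation}\label{eq:range}
t\one-\kappa(\bA f+\beta\mathbf z),\qquad\|f\|_\infty\le1,\quad\|\mathbf z\|_\infty\le1 .
\end{equation}
The same holds with $\kappa'$ in place of $\kappa$.

\begin{lemma}\label{lem:gap}
For each $q>0$, the following hold for all sufficiently small $\eta>0$ and every $L$.
\begin{enumerate}
\item[(a)] Suppose a labeling $\ell$ satisfies at least $1-\eta$ of the edges. Then some $\bth\in[-\kappa,\kappa]^n$ has $\Delta_k(\bth)=0$ for all outcomes whose tags satisfy $x_{\ell(w)}=1$, with at most $\sqrt\eta K$ exceptions.
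\item[(b)] Suppose the value is at most $\eta$. Then for every $\bth\in[-\kappa',\kappa']^n$, at most $qK$ outcomes have $\Delta_k(\bth)<\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $m$ and $\tau$ from Lemma~\ref{lem:range}, and let $\eta$ satisfy $\xi\sqrt\eta\le\beta$ and $\eta<q\tau^2/(8d^2m)$.

(a) Let $f_u$ be $t/(\kappa A_0)$ times the $\ell(u)$th coordinate function, so that $\|f\|_\infty<1$. Call $w$ good if at least $1-\sqrt\eta$ of its edges are satisfied. By Markov's inequality, at most $\sqrt\eta K$ outcomes have a vertex that is not good. For a satisfied edge, the coordinate $\tilde\pi_e(\ell(u))$ lies in block $\ell(w)$. If $w$ is good and $x_{\ell(w)}=1$, then \eqref{eq:dictator} therefore gives $|(\bA f)_k-t/\kappa|\le\xi\sqrt\eta\le\beta$. A suitable $z_k\in[-1,1]$ makes the $k$th coordinate of \eqref{eq:range} zero.

(b) Fix $f$ with $\|f\|_\infty\le1$. Call $w$ influential if $\Inf_i^{\le m}(F_w)>\tau$ for some $i$, and in that case label it with one such $i$. Label the other vertices of $\mathcal W$ arbitrarily. For $u\in\mathcal U$, let
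\[
\mathcal L_u=\Big\{j\in[dL]:\sum_{S\ni j,\ |S|\le dm}\hat f_u(S)^2\ge\frac\tau{2d}\Big\}.
\]
These sums add to at most $dm$ over $j$, so $|\mathcal L_u|\le2d^2m/\tau$. Label $u$ uniformly at random from $\mathcal L_u$, or arbitrarily if this set is empty.

Let $w$ be influential, with label $i$. Influences are convex in the function and are at most one. Hence at least a fraction $\tau/2$ of the edges $e=(u,w)$ have $\Inf_i^{\le m}\{f_u(\cdot\circ\tilde\pi_e)\}\ge\tau/2$. For each such edge, one of the $d$ elements of $\pi_e^{-1}(i)$ belongs to $\mathcal L_u$. The expected fraction of satisfied edges is thus at least
\[
\P(w\text{ is influential})\cdot\frac\tau2\cdot\frac{\tau}{2d^2m}.
\]
This is at most $\eta$, so $\P(w\text{ is influential})\le q/2$.

By Lemma~\ref{lem:range}, all but $qK$ outcomes therefore satisfy $(\bA f)_k\le1+\beta$. For these outcomes, \eqref{eq:range} with $\kappa'$ gives $\Delta_k(\bth)\ge t-\kappa'(1+2\beta)\ge\beta$.
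\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:limit}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a rational $p_0\in(p,p_d(\lambda))$. Choose $\eta$ small enough for Lemma~\ref{lem:gap} and such that $p_0-\sqrt\eta\ge p$, and take $L$ from $(\mathrm G_d)$. Form $\bD$ by repeating each row of $\bD^\circ$ a total of $N$ times. The margins satisfy $c_k^2=O(NK\log K)$, so some $N=O(K\log K)$ gives $N\beta>c_k$ for every $k$.

If the value is at least $1-\eta$, repeat the configuration of Lemma~\ref{lem:gap}(a). The left side of \eqref{eq:lf} vanishes for at least $(p_0-\sqrt\eta)K$ outcomes, and the right side is positive. Hence $v^*_\Gamma([K])\ge pK$.

If the value is at most $\eta$, take any configuration at level $\Gamma'$ and average it over the copies of each row. This gives $\bar\bth\in[-\kappa',\kappa']^n$, and the sum in \eqref{eq:vbar} equals $N\Delta_k(\bar\bth)$. By Lemma~\ref{lem:gap}(b), it exceeds $c_k$ for all but $qK$ outcomes. Hence $\bar v_{\Gamma'}([K])\le qK$.
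\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
By Proposition~\ref{prop:valid} and Section~\ref{app:precision}, program \eqref{eq:sdp} gives a shortcut. Letting $q\to0$ in \eqref{eq:main} shows that $p^\star\le\lambda^2$. Conversely, suppose that a shortcut achieves some $p<p_d(\lambda)$ with some $q>0$. Choose $p'\in(p,p_d(\lambda))$, and decrease $q$ if necessary so that $q<p'$. The shortcut distinguishes the two cases of Theorem~\ref{thm:lower} for $(p',q)$, which under $(\mathrm G_d)$ implies $\mathrm P=\mathrm{NP}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}

\begin{proof}
Choose a rational $p_0\in(p,p_d(\lambda))$ and put $a=(p_0-p)\epsilon/2$. Choose $\eta<a^2/2$ small enough for Lemma~\ref{lem:gap}, and take $L$ from $(\mathrm G_d)$. Given a game, divide $\bD^\circ$ by a constant so that its entries lie in $[-1,1]$. Let $P$ be the distribution of a vector $\mathbf Y$ that equals a uniformly chosen row with probability $\varrho=(1-\kappa)/2$, and equals zero otherwise. Give every unit control outcomes zero and treated outcomes drawn from $P$. The resulting randomized experiment has pair differences with distribution $P$, and all of its average effects are positive.

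\emph{Step 1: exhaustive search succeeds when the value is at most $\eta$.}
Let $N_b$ be the number of the $B$ draws that select row $b$, and let $\bar N=B\varrho/n$, which has order $B/K$. We have $\E\sum_b|N_b-\bar N|\le(nB)^{1/2}$. Since $B\ge K^4$, both this quantity and the margins are $o(\bar N)$. Uniformly over outcomes and over configurations at level $\Gamma'$, the sum in \eqref{eq:vbar} is therefore a fixed positive multiple of $\bar N\{\Delta_k(\bar\bth)+o_p(1)\}$. Here $\bar\bth$ averages the configuration over the draws of each row. In particular, no column changes sign, with probability tending to one. Lemma~\ref{lem:gap}(b) now gives $\P\{\bar q_{\Gamma'}([K])\le q\}\to1$ as $K\to\infty$.

\emph{Step 2: a confounded study with the same data when the value is at least $1-\eta$.}
Take $\ell$ and $\bth$ from Lemma~\ref{lem:gap}(a). We use a two-point confounder, as in \citet{dg23}. Let $U$ be a binary variable that equals one with probability $(\kappa-\theta_b)/(2\kappa)$ when row $b$ is selected. Since $\varrho\le1/2$, its conditional probability when no row is selected can be chosen so that $\P(U=1)=\varrho$.

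In each pair, give both units control outcomes zero. Draw the treated outcomes of the first unit from the law of $\mathbf Y$ given $U=1$, and those of the second from the law given $U=0$. Treat the first unit with probability $\varrho=1/(1+\Gamma)$. This study satisfies Rosenbaum's model at $\Gamma$, and its pair differences have distribution $P$. Its vector of average effects is
\[
\frac{\E(\mathbf YU)}{1-\kappa}+\frac{\E\{\mathbf Y(1-U)\}}{1+\kappa}=\frac{\E\{\mathbf Y(1-\kappa+2\kappa U)\}}{1-\kappa^2},
\]
which is proportional to $\Delta(\bth)$. In this study $H_k$ is thus true for every outcome with $x_{\ell(w)}=1$, apart from at most $\sqrt\eta K$ exceptions.

\emph{Step 3: a subset that avoids these nulls reveals a labeling.}
For $\cR\subseteq[K]$, let $R_w(x)$ be the fraction of the outcomes with tag $(w,x)$ that belong to $\cR$. Put $\gamma_{wi}=\E_x\{R_w(x)(x_i-p_0)\}$. Bessel's inequality gives $\sum_i\gamma_{wi}^2\le1$. With $E$ the set of edges, define
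\[
S(\cR)=\frac1{|E|}\sum_{u\in\mathcal U}\max_{j\in[dL]}\sum_{e=(u,w)}\gamma_{w,\pi_e(j)}^2 ,
\]
which is computable in polynomial time. Label each $u$ by a maximizing $j$, and give each $w$ the label $i$ with probability at least $\gamma_{wi}^2$. This shows that $S(\cR)$ never exceeds the value of the game.

In the study of Step 2,
\[
V(\cR)/K\ge\E_w\E_x\{R_w(x)x_{\ell(w)}\}-\sqrt\eta=p_0|\cR|/K+\E_w\gamma_{w,\ell(w)}-\sqrt\eta .
\]
Suppose that $|\cR|\ge\epsilon K$ and $V(\cR)\le p|\cR|$. Then $\E_w\gamma_{w,\ell(w)}\le-2a+\sqrt\eta\le-a$, so $\E_w\gamma_{w,\ell(w)}^2\ge a^2$. Taking $j=\ell(u)$ in the definition of $S$ gives $S(\cR)\ge a^2-\eta>\eta$.

\emph{Step 4: the reduction.}
Run the procedure on $B$ independent draws from $P$, and consider the event
\[
\mathcal E=\{|\hat\cR|\ge\epsilon K,\ \hat p\le p,\ S(\hat\cR)\le\eta\}.
\]
Suppose the value is at least $1-\eta$. By Step 3, $\mathcal E$ implies $V(\hat\cR)>\hat p\,|\hat\cR|$ in the study of Step 2, so validity gives $\P(\mathcal E)\le\alpha$. Suppose instead that the value is at most $\eta$. The condition on $S$ then always holds, so $\P(\mathcal E)=\P\{|\hat\cR|\ge\epsilon K,\ \hat p\le p\}$.

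If the last probability exceeded $\alpha+\epsilon$ for all but finitely many games of value at most $\eta$, then $O(\epsilon^{-2})$ independent runs would distinguish the two kinds of game with bounded error in polynomial time. By $(\mathrm G_d)$ this would give $\mathrm{NP}\subseteq\mathrm{BPP}$. The probability is therefore at most $\alpha+\epsilon$ for infinitely many games of value at most $\eta$. Along these games $K\to\infty$, and Step 1 completes the proof.
\end{proof}

\end{document}
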